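\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mlow}{\mathcal{M}^{\downarrow}}
\newcommand{\eps}{\varepsilon}

\title{Short proofs of the chain property and of hardness for envy-free
pricing with unit demand and unlimited supply}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider profit-maximising envy-free pricing with unit demand and unlimited
supply. Gupte and Zhu recently stated a chain property of optimal prices under
general utilities. We derive it from a single small price increase, for
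utilities that are non-increasing and right-continuous in the price. The chain
equality holds in every optimal solution. The accompanying claim, that each
item of lowest margin is priced at some buyer's maximum willingness, holds
except for redundant items, which can be withdrawn at no loss. Two-item
examples show that the original statement is false without this exception, and
also without a continuity assumption. We also prove their NP-hardness theorem
in full, together with APX-hardness, by a reduction from maximum directed cut
with two buyers per arc, each desiring exactly two items.

\medskip\noindent\textbf{Keywords.} Envy-free pricing, Unit demand, General
utilities, NP-hardness
\end{abstract}

\section{Introduction}

We consider a seller who can supply any number of copies of several items to
buyers who each want at most one item from each category. The seller chooses
prices and an allocation. The outcome is \emph{envy-free} if no buyer would
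rather have another item on sale, and the seller seeks the most profitable such
outcome. At an optimum, something must prevent each price from rising. One
expects the obstacle to be a buyer who is about to leave the market or to
switch to a less profitable item. Following these switches from item to item
gives a \emph{chain} of equalities between utilities.

Such chains have a long history. With linear utilities and a fixed allocation,
the best prices are shortest-path lengths \cite{DK,STM}. Chen and Deng
\cite{CD} used a chain property in markets with linear utilities and unit
supply. In nonlinear pricing, the idea of ordering the binding incentive
constraints by the seller's profit goes back at least to Guesnerie and Seade
\cite{GS}; see also \cite{NKZ}. Gupte and Zhu \cite{GZ} stated a chain theorem
for unlimited supply, general utilities, and both fixed and variable costs.
Their proof treats the items of lowest margin and the remaining items by two
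different re-pricings, each with its own feasibility check and profit estimate.

On the complexity side, Guruswami et al.\ \cite{GHK} proved APX-hardness by a
reduction from vertex cover in graphs of bounded degree. In their instances,
some buyers desire two items and others only one. Gupte and Zhu \cite{GZ}
proved NP-hardness when every buyer desires two items. They reduce from
MAX 2-SAT with four types of buyers, and their analysis invokes the chain
theorem, an integrality result, and upper and lower bounds on optimal prices.

\subsection{Our Results.}

\S\ref{sec:setup} recalls the model of \cite{GZ}. \S\ref{sec:optimal} proves
the chain property (Theorem~\ref{thm:chain}). Raising prices is also the idea
of \cite{GZ}. The simplification is to raise them by so little that a buyer can
move only to an item with which she was already tied. One short lemma then
gives both parts of the theorem.

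The chain theorem cannot be proved exactly as printed in \cite{GZ}, and our
statement differs from it in two ways. First, we assume that utilities are
right-continuous in the price. Continuity is not among the hypotheses of
\cite{GZ}, although the proof there needs it to find a root, and the chain
equality can fail without it (Example~\ref{ex:jump}). Second, the claim about
items of lowest margin is false for some optimal solutions, even with linear
utilities (Example~\ref{ex:tie}). We show that only \emph{redundant} items can
violate it. Hence, for right-continuous utilities, the printed conclusion holds
for every optimal solution when the fixed costs are positive, and in general it
holds once redundant items are withdrawn. In both cases the margins decrease
strictly along the chain, which is more than \cite{GZ} claims.

\S\ref{sec:complexity} proves the hardness theorem of \cite{GZ} at full
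strength (Theorem~\ref{thm:hard}). The reduction is a variation on that of
\cite{GHK}, from which we take the use of valuations $1$ and $2$. Its profit
can be counted one arc at a time, so it needs no rounding of prices, no degree
bound and no structural result. Cut problems have been used for other pricing
models in \cite{ERRS,Lee,CRTT}. We do not revisit the algorithmic results
of~\cite{GZ}.

\section{Problem Setup}\label{sec:setup}

There are finitely many buyers and items, and the items are partitioned into
categories $M_1,\dots,M_r$. Item $j$ costs the seller $c_j\ge0$ per copy, plus
a fixed cost $d_j\ge0$ if it is sold at all. Buyer $i$ has utility
$\varphi_i(j,t)\in\mathbb{R}$ for item $j$ at price $t\ge0$, and a preferred
level $\ell_{ik}\ge0$ in category $k$.

\begin{assumption}[Modelling utilities]\label{asmp}
Each function $t\mapsto\varphi_i(j,t)$ is non-increasing and right-continuous.
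\end{assumption}

A solution $(\A,p)$ consists of nonnegative prices $p$ and an allocation $\A$
that gives each buyer at most one item from each category. Let $B_j$ be the set
of buyers of $j$, and let $\M_k=\{j\in M_k: B_j\ne\emptyset\}$ be the set of
items sold in category $k$. We denote utilities and \emph{margins} at the
prices $p$ by
\[
u_i(j):=\varphi_i(j,p_j),\qquad \mu_j:=p_j-c_j .
\]

\begin{definition}[Rationality and envy-freeness]
A solution is \emph{feasible} if, for every buyer $i$ and category $k$:
\begin{enumerate}
\item[(F1)] if $i$ receives $j\in M_k$, then $u_i(j)\ge\ell_{ik}$ and
$u_i(j)\ge u_i(h)$ for all $h\in\M_k$;
\item[(F2)] if $i$ receives nothing from $M_k$, then each $h\in\M_k$ has
$u_i(h)<\ell_{ik}$ or $u_i(h)\le0$.
\end{enumerate}
\end{definition}

As in \cite{GZ}, buyers compare only items that are sold. The last alternative
in (F2) lets a buyer with level $0$ decline an item of utility $0$. All our
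arguments remain valid if it is omitted.

\subsection*{Nomenclature}

The \emph{maximum willingness} of buyer $i$ for $j\in M_k$ is
\[
W_{ij}:=\sup\{t\ge0:\varphi_i(j,t)\ge\ell_{ik}\}.
\]
In \cite{GZ}, $W_{ij}$ is introduced as a root of $\varphi_i(j,t)=\ell_{ik}$.
The definitions agree when the root is unique, but we need neither its
existence nor its uniqueness. For $i\in B_j$ in a feasible solution, (F1) gives
$p_j\le W_{ij}$, and (F1) with right-continuity gives
\begin{equation}\label{eq:W}
p_j=W_{ij}\quad\Longrightarrow\quad u_i(j)=\ell_{ik}.
\end{equation}
Utilities are \emph{linear} if $\varphi_i(j,t)=\nu_{ij}-t$ for valuations
$\nu_{ij}\ge0$. In that case buyer $i$ \emph{desires} $j$ if $\nu_{ij}>0$.

\subsection*{Combinatorial formulation}

The seller's problem is
\begin{equation}\label{eq:prob}
\max\Big\{\sum_{k=1}^r\sum_{j\in\M_k}\big(\mu_j|B_j|-d_j\big)
\;:\;(\A,p)\text{ is feasible}\Big\}.
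\end{equation}

\section{Optimal Prices for Unit Demand, Unlimited Supply}\label{sec:optimal}

\subsection{Chain equality on prices}

Call $j\in\M_k$ \emph{redundant} if $d_j=0$ and for every $i\in B_j$ there is
an $h\in\M_k\setminus\{j\}$ with $u_i(h)=u_i(j)$ and $\mu_h=\mu_j$. Moving each
buyer of a redundant item to such an $h$ keeps the solution feasible, keeps the
prices and the profit, and sells one item fewer. By repeating this, every
optimal solution becomes an optimal solution with the same prices and no
redundant item.

\begin{theorem}\label{thm:chain}
Suppose Assumption~\ref{asmp} holds. Let $(\A,p)$ be any optimal solution to
\eqref{eq:prob}, let $\M_k\neq\emptyset$, and let $\Mlow$ be the set of items
of lowest margin in $\M_k$.
\begin{enumerate}
\item At least one $j\in\Mlow$, and every $j\in\Mlow$ that is not redundant,
has a buyer $i\in B_j$ with $p_j=W_{ij}$.
\item For every $j\in\M_k\setminus\Mlow$ there are $i\in B_j$ and
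$j'\in\M_k\setminus\{j\}$ such that
\[
\varphi_i(j,p_j)=\max\{\ell_{ik},\,\varphi_i(j',p_{j'})\}
\qquad\text{and}\qquad \mu_{j'}\le\mu_j .
\]
If $j$ is not redundant, they can be chosen with $\mu_{j'}<\mu_j$.
\end{enumerate}
\end{theorem}

The proof rests on one lemma. Call $j\in\M_k$ \emph{pinned} if some $i\in B_j$
satisfies
\[
\text{(a) } p_j=W_{ij},\qquad\text{or}\qquad
\text{(b) } u_i(j)=u_i(h)\text{ for some }h\in\M_k\text{ with }\mu_h<\mu_j .
\]

\begin{lemma}\label{lem}
In the setting of Theorem~\ref{thm:chain}, let $S\subseteq\M_k$ be a set of
unpinned items with a common margin $\mu$. Then every $j\in S$ has $d_j=0$, and
for every $i\in B_j$ there is an $h\in\M_k\setminus S$ with $u_i(h)=u_i(j)$ and
$\mu_h=\mu$.
\end{lemma}

\begin{proof}
Since (a) fails on $S$ and utilities are right-continuous, there is an
$\eps>0$ such that, for all $j\in S$, $i\in B_j$ and $h\in\M_k$,
\begin{equation}\label{eq:eps}
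p_j+\eps<W_{ij},\qquad\text{and}\qquad
\varphi_i(j,p_j+\eps)>u_i(h)\ \text{ whenever }\ u_i(j)>u_i(h).
\end{equation}
Add $\eps$ to the price of every item in $S$, obtaining $p'$. Give each buyer
$i$ of an item in $S$ an item $h(i)\in\M_k$ that she likes best at the prices
$p'$, and change nothing else. The new solution is feasible. Indeed, these
buyers reach their levels, because by \eqref{eq:eps} even their old items do.
For everyone else, the outcome is unchanged, no alternative has improved, and
no new item is sold.

Let $j\in S$, $i\in B_j$ and $h=h(i)$, where possibly $h=j$. Then
\[
u_i(h)\ \ge\ \varphi_i(h,p'_h)\ \ge\ \varphi_i(j,p_j+\eps),
\]
so $u_i(h)=u_i(j)$ by \eqref{eq:eps} and (F1). Since (b) fails for $j$, it
follows that $\mu_h\ge\mu$. The seller's gain from buyer $i$ is therefore
$\eps>0$ if $h\in S$, and $\mu_h-\mu\ge0$ if $h\notin S$. The seller also saves
the fixed cost of every item that is no longer sold. By optimality, all these
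gains and savings are zero. Thus $h(i)\notin S$ and $\mu_{h(i)}=\mu$ for every
such $i$. In particular no item of $S$ is still sold, so $d_j=0$ for all
$j\in S$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:chain}}

Lemma~\ref{lem} with $S=\{j\}$ shows that \emph{every sold item is pinned or
redundant}. The conclusion of the lemma is impossible for $S=\Mlow$, so some
item of $\Mlow$ is pinned. Items of $\Mlow$ can be pinned only through (a).
This proves part~1.

Now let $j\in\M_k\setminus\Mlow$. If (a) holds for a buyer $i$, take any
$j'\in\Mlow$. Then $\mu_{j'}<\mu_j$, and $u_i(j')\le u_i(j)=\ell_{ik}$ by (F1)
and \eqref{eq:W}. Otherwise (b) holds or $j$ is redundant, and we take for $j'$
the item $h$ given by the definition. Then $u_i(j')=u_i(j)\ge\ell_{ik}$, with
$\mu_{j'}<\mu_j$ under (b) and $\mu_{j'}=\mu_j$ under redundancy. This proves
part~2. \qed

\begin{remark}
In an optimal solution with no redundant item, every sold item is pinned.
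Following (b) from any sold item then gives a chain of ties with strictly
decreasing margins, ending at an item that satisfies (a).
\end{remark}

\subsection{Necessity of the two corrections}

Both examples have one category, two items, and zero costs and levels. Both
satisfy the hypotheses of \cite{GZ}.

\begin{example}[Redundant items]\label{ex:tie}
Two buyers have linear utilities, with valuations $(1,0)$ and $(2,2)$. If
buyer~1 pays a positive amount, then item~1 is sold at a price of at most $1$,
so buyer~2 must get utility at least $1$ and pays at most $1$. Otherwise only
buyer~2 pays, and she pays at most $2$. Hence the profit is at most $2$, and it
is optimal to set $p=(1,1)$ and give item $i$ to buyer $i$. Item~2 has lowest
margin, yet its only buyer has $W_{22}=2\ne p_2$.

Thus part~1 does not hold for all $j\in\Mlow$ in all optimal solutions, as is
stated in \cite{GZ}. The re-pricing used there gives $p'=(1,2)$, after which
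buyer~2 moves to item~1 and the profit does not increase.
\end{example}

\begin{example}[Discontinuous utilities]\label{ex:jump}
Let $\varphi_i(j,t)=\nu_{ij}-g(t)$, where $g(t)=t$ for $t\le2$ and $g(t)=t+2$
for $t>2$. Buyers 1 and 2 have valuations $(1,0)$, and buyer~3 has valuations
$(2,5)$. If buyers 1 and 2 pay nothing, the profit is at most $W_{32}=3$.
Otherwise item~1 is sold at a price of at most $1$, so buyer~3 must get utility
at least $1$. She then pays at most $1$ for item~1 or at most $2$ for item~2.
The unique optimum therefore has profit $4$: it sets $p=(1,2)$, and only
buyer~3 takes item~2. Here $u_3(2)=3$ while $\max\{0,u_3(1)\}=1$, so part~2
fails.
\end{example}

\section{Complexity Analysis}\label{sec:complexity}

Given a loopless digraph $(V,E)$ and $T\subseteq V$, let $\delta(T)$ be the
number of arcs from $T$ to $V\setminus T$. Computing
$\delta^*:=\max_T\delta(T)$ is the maximum directed cut problem. Replacing each
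edge of a graph by two opposite arcs shows that it contains unweighted maximum
cut, which is NP-hard \cite{GJS} and APX-hard \cite{PY}.

\begin{theorem}\label{thm:hard}
Problem \eqref{eq:prob} is NP-hard and APX-hard, even with one category, linear
utilities, and zero costs and levels, when every buyer desires exactly two
items and all positive valuations are $1$ or $2$.
\end{theorem}

\begin{proof}
The items are the vertices. Each arc $e=(x,y)$ has two buyers: $a_e$ values
both $x$ and $y$ at $1$, and $b_e$ values $x$ at $2$ and $y$ at $1$. All other
valuations are $0$. We show that the optimal profit is $2|E|+\delta^*$.

Given $T\subseteq V$, price the items in $T$ at $2$ and the others at $1$, and
allocate as in Table~\ref{tab}. Every buyer who is served gets an item of
maximum utility, and this utility is nonnegative. A buyer who is not served has
negative utility for every item. So the solution is feasible, and its profit is
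$2|E|+\delta(T)$.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Arc $e=(x,y)$ & $a_e$ buys & $b_e$ buys & Total payment\\
\midrule
$x\notin T$ & $x$ & $x$ & $1+1$\\
$x\in T,\ y\in T$ & nothing & $x$ & $0+2$\\
$x\in T,\ y\notin T$ & $y$ & $x$ & $1+2$\\
\bottomrule
\end{tabular}
\caption{The allocation defined by a set $T$.}\label{tab}
\end{table}

Conversely, take any feasible solution and put $T=\{x\in V:p_x>1\}$. Nobody
pays more than her valuation, so $a_e$ pays at most $1$ and $b_e$ at most $2$.
If $x\notin T$, then $b_e$ pays at most $1$. If $x,y\in T$, then $a_e$ pays
nothing. Hence the last column of Table~\ref{tab} bounds the payments, and the
profit is at most $2|E|+\delta(T)$. This proves the formula, and NP-hardness.

A uniformly random $T$ shows that $\delta^*\ge|E|/4$, so the optimal profit is
at most $9\delta^*$. A solution with at least $1-\eta$ times the optimal profit
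therefore yields a set $T$ with $\delta(T)\ge(1-9\eta)\delta^*$. This proves
APX-hardness.
\end{proof}

\end{document}
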